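# Exploration and Reference States in Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the basic average-reward control algorithms when they must gather their own data. We prove 1) that Differential Q-learning, with its updates unchanged and with purely greedy actions, earns a near-optimal reward rate within polynomial time in every communicating MDP, 2) that a reference state, however rarely it occurs, also gives polynomial-time learning if its influence is scaled down, and 3) that RVI Q-learning, which does not scale it, can need exponential time under all step sizes and all ϵ-greedy schedules, even when its reference pair occurs on four steps in nine under the optimal policy. The positive results need no bonuses, counts, random actions, or visitation assumptions. Exploration comes entirely from an optimistic initial estimate of the reward rate. The proofs rest on a mixing property of greedy temporal-difference updates that holds along every trajectory.

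## 1 Average-Reward Learning and Exploration

An agent in an average-reward Markov decision process (MDP) has one unending stream of experience and is judged by its *reward rate*. Guarantees for such an agent are of two kinds. A *convergence* guarantee supposes that the data cover all state–action pairs and shows that the estimates become correct. An *efficiency* guarantee makes the agent responsible for its own data and bounds the reward that it loses while learning. Only the second kind addresses exploration.

The two basic model-free control algorithms are RVI Q-learning (Abounadi, Bertsekas, & Borkar 2001) and Differential Q-learning (Wan, Naik, & Sutton 2021). Their theory is of the first kind. Wan, Yu, and Sutton (2024) extended convergence to weakly communicating MDPs. For prediction with a single global step size, Blaser, Wang, and Zhang (2026) gave conditions for convergence, and Antrobius and Zhang (2026) showed that divergence is possible. Rates are now known for RVI Q-learning (Kar et al. 2026, arXiv:2612.38720) and for related methods (Chen et al. 2026, Lee, Ryu, & Aggarwal 2026). To our knowledge, all of this work takes coverage as given.

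Efficiency guarantees have required other algorithms. UCRL2 (Jaksch, Ortner, & Auer 2010) plans in a confidence set of models. The model-free methods of Wei et al. (2020) and of Zhang and Xie (2023) add exploration bonuses to a discounted approximation, and they lose order $T^{2/3}$ and $\sqrt T$ reward in $T$ steps. The closest work to ours is that of Jafarnia-Jahromi et al. (2020), who proposed acting greedily while being optimistic only about the reward rate. Their analysis assumes that an accurate estimate of the optimal rate is supplied. Exploration by optimistic initial values was studied by Koenig and Simmons (1996) for deterministic goal finding and by Even-Dar and Mansour (2001) for discounted problems.

Our first result is that Differential Q-learning is already an efficient algorithm. If its reward-rate estimate starts at the largest possible reward and moves slowly, then greedy behavior earns within $\varepsilon$ of the optimal rate after $\tilde O(\varepsilon^{-4})$ steps. The remaining factors are polynomial in the size and diameter of the MDP. The usual proof by optimism is unavailable here, because the update is not monotone: a high value in one place raises the reward-rate estimate, which lowers the values everywhere else.

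Our other results concern the reason Differential Q-learning was introduced. RVI Q-learning reads its reward-rate estimate from a *reference function*, such as the value of one chosen state–action pair. Wan et al. (2021) found that this choice mattered in experiments. They conjectured that performance depends substantially on how often the pair occurs under an optimal policy.

We prove an exponential separation between the two algorithms, and we show that frequent occurrence is neither necessary nor sufficient for polynomial-time learning. The deciding quantity is the *slope* of the reward-rate estimate as a function of the values. RVI Q-learning fixes the slope at one, whereas Differential Q-learning leaves it free. With a small slope every reference function works, and with a single reference pair a small slope is needed.

## 2 Learning and Exploration for Control

Consider a finite MDP with $n$ states, $N$ state–action pairs, and rewards in $[0,1]$. The available actions may depend on the state. At time $t$ the agent observes $S_t$, takes $A_t$, and receives $R_{t+1}$ and $S_{t+1}$ from the unknown dynamics $p(s',r\mid s,a)$. The start state is arbitrary.

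**Communicating Assumption:** There is a number $D\ge1$ such that any state can be reached from any other, by some policy, in at most $D$ steps in expectation.

Every finite communicating MDP has such a bound on its *diameter*. We assume nothing about the mixing of individual policies or the uniqueness of value functions. The optimal reward rate $r^*$ is the same from all states, and the *regret* is
$$\mathrm{Reg}(T)\doteq Tr^*-\sum_{t=1}^{T}R_t .$$

All the algorithms considered here keep a table $Q_t$, with $Q_0=0$. Write $V_t(s)\doteq\max_aQ_t(s,a)$. Only the visited entry changes:
$$Q_{t+1}(S_t,A_t)\doteq Q_t(S_t,A_t)+\alpha_t\delta_t,\tag{1}$$
$$\delta_t\doteq R_{t+1}-\bar R_t+V_t(S_{t+1})-Q_t(S_t,A_t).\tag{2}$$
Differential Q-learning updates the reward-rate estimate by
$$\bar R_{t+1}\doteq\bar R_t+\eta\alpha_t\delta_t.\tag{3}$$
Behavior is *greedy* if $Q_t(S_t,A_t)=V_t(S_t)$ at all times. Ties may be broken by any rule that does not look into the future.

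Fix an accuracy $\varepsilon\in(0,1)$ and a failure probability $\zeta\in(0,1)$, and let $\Lambda\doteq\ln(4ND/(\varepsilon\zeta))$.

**Theorem 1.** *There is an absolute constant $\kappa>0$ with the following property. Run greedy Differential Q-learning (1)–(3) with $\bar R_0=1$ and*
$$\eta\doteq\frac{\kappa\varepsilon}{n^{5/2}N^2D\Lambda},\qquad \tau\doteq\left\lceil\frac{D^2\Lambda}{\kappa\eta\varepsilon^2}\right\rceil,\qquad \alpha_t\doteq\frac1{\eta(t+\tau+1)} .$$
*Then, with probability at least $1-\zeta$, 1) $\mathrm{Reg}(T)\le\varepsilon T+2\tau$ for all $T$, 2) $\bar R_t\ge r^*-\varepsilon/2$ for all $t$, and 3) $\bar R_t\le r^*+\varepsilon$ for all $t\ge4\tau/\varepsilon$.*

*Proof.* (Sketch; complete proof in Appendix B) With these step sizes, $\bar R_t$ is nearly the average of the observed rewards and $\tau$ imaginary rewards equal to 1. The regret bound therefore follows once we show that $\bar R_t$ never falls far below $r^*$.

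Since $\bar R_t=1+\eta\sum_{s,a}Q_t(s,a)$, it suffices to bound the *floor*, the lowest value that any entry has yet taken. Up to noise, the floor can keep falling only while $\bar R_t\ge r^*$. The danger is that a few high entries hold $\bar R_t$ up while the floor sinks. Two facts prevent this.

First, whenever the floor falls by more than $6D$, every state's value must at some moment drop below the old floor. This follows from the diameter bound and replaces the coverage assumption.

Second, above the floor, greedy updates behave like liquid poured between vessels. A high value can pass from state to state, but it is diluted as it moves. Each fall of the floor therefore removes a fixed fraction of the excess above it, and we show that too little is replenished to sustain many such falls. ∎

**Remark:** Here $\tau=O(n^{5/2}N^2D^3\Lambda^2/\varepsilon^3)$. Tuning $\varepsilon$ to a horizon $T$ gives regret $\tilde O(n^{5/8}N^{1/2}D^{3/4}T^{3/4})$. Knowledge of $D$ is not essential: the choices $\eta=T^{-1/4}$ and $\tau=\lceil T^{3/4}\rceil$ give $\tilde O(n^{5/2}N^2D\,T^{3/4})$.

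## 3 Learning with Reference States

We call $f$ a *reference function* if $\min Q\le f(Q)\le\max Q$ for every table $Q$. Examples are a single entry, a weighted mean, the minimum, and the maximum. Given an initial estimate $c$ and a *slope* $u>0$, consider (1)–(2) with
$$\bar R_t\doteq c+u\,f(Q_t).\tag{4}$$

For the examples above, $u=1$ is RVI Q-learning started from the constant table $c$. If $f$ is the mean and $u=\eta N$, then (4) is Differential Q-learning with $\bar R_0=c$. Wan et al. (2021) noted this identity and admitted general slopes as a device in their convergence proof. The next theorem shows that a small slope makes the whole family efficient, even with a constant step size.

**Theorem 2.** *There are absolute constants $\kappa,C>0$ with the following property. Let $f$ be any reference function, let $c=1$, and let*
$$u\doteq\frac{\kappa\varepsilon^2}{n^3N^2D},\qquad T\ge\frac{Cn^4N^5D^3\Lambda}{\varepsilon^5},\qquad \alpha_t\equiv\frac{8N}{\varepsilon uT}.$$
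*Then, with probability at least $1-\zeta$, the greedy algorithm (1), (2), (4) has $\mathrm{Reg}(T)\le\varepsilon T$, and $\bar R_t\ge r^*-\varepsilon$ for all $t\le T$.*

*Proof.* The floor is bounded as in Theorem 1. Appendix B has the details. ∎

In particular, the reference may be a pair that no optimal policy ever uses.

## 4 Negative Results for Reference States

In this section $f$ is the value of one state–action pair. We first show that RVI Q-learning can be exponentially slow even when that pair is frequent under the optimal policy.

**Theorem 3.** *Let $u=1$, $c\in[0,1]$, and $m\ge5$. There is a communicating MDP with $m+2$ states, at most two actions per state, and diameter at most $9m$, together with a reference pair that the optimal policy uses on a fraction $4/9$ of its steps, such that*
$$\mathbb E[\mathrm{Reg}(T)]\ge T/10\quad\text{for all }T\le2^{m-5}.$$
*This holds for all step sizes in $[0,1]$, even history-dependent ones, and for ϵ-greedy behavior with any schedule of ϵ and uniformly random tie-breaking.*

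*Proof.* (Sketch; complete proof in Appendix B) We use the familiar combination lock (e.g., Koenig & Simmons 1996), with the reference at its entrance. When an action leads back to the entrance, $\bar R_t$ cancels the next state's value in (2). Turning back therefore never becomes less attractive. ∎

With $c=1$, Theorems 1 and 3 separate the two algorithms exponentially from the same initialization. Theorems 2 and 3 do so with the same reference pair as well.

One might hope to compensate for a large slope by starting more optimistically. Under greedy behavior this would take an exponentially large initial value.

**Theorem 4.** *Let $u\in(0,1]$ and $c\ge1$. There is a deterministic communicating MDP with $O(\ln(3c)/u)$ states and $r^*=3/4$, together with a reference pair, on which the greedy algorithm (1), (2), (4) has long-run reward rate $1/2$. This holds whenever the $k$th update of each pair uses a step size $\beta_k\in(0,1/2]$ with $\sum_k\beta_k=\infty$. Constant step sizes in $(0,1/2]$ are included.*

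*Proof.* See Appendix B. ∎

For greedy learning with an arbitrary reference pair and these step sizes, a slope of $O(\ln(3c)/D)$ is thus necessary. By Theorem 2, an inverse-polynomial slope is sufficient.

## 5 Discussion and Future Work

Differential Q-learning needs no added mechanism to explore a communicating MDP in polynomial time. An optimistic reward-rate estimate makes the values of familiar actions fall. A small slope lets them fall far enough to draw the agent through the whole MDP before the optimism is used up.

The main limitation is the size of the bounds. The exponent $3/4$ is worse than those of algorithms with bonuses, and we do not know whether it is tight. The constants are not meant as practical settings.

Our positive results concern greedy behavior with $\bar R_0=1$. They do not conflict with the experiments of Wan et al. (2021), which used zero initialization and ϵ-greedy behavior, and in which the frequency of the reference pair did matter. Our negative results do not cover weighted-mean references, or very large initial values combined with random actions. Those cases remain open, as does the extension to function approximation.

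## A Algorithm Pseudocode

**Algorithm 1: Greedy Differential Q-learning**

```
Parameters: step sizes α_t and η
Set Q(s,a) = 0 for all s,a; set R̄ = 1; observe S
for t = 0, 1, 2, ...
    A = any maximizer of Q(S,·)
    take A; observe R, S'
    δ = R − R̄ + max_a Q(S',a) − Q(S,A)
    Q(S,A) = Q(S,A) + α_t δ
    R̄ = R̄ + η α_t δ
    S = S'
```

For Theorem 2, the update of $\bar R$ is replaced by $\bar R=1+uf(Q)$.

## B Proofs

In B.1–B.4, behavior is greedy, $\bar R_t=1+uf(Q_t)$, and the step sizes are deterministic and nonincreasing. We use two standard facts about finite communicating MDPs (Puterman 1994, Chapters 7–9).

- Let $H_z(s)\in[0,D]$ be the least expected time to reach $z$ from $s$, and let $\bar H_z(s,a)\doteq\sum_{s'}p(s'\mid s,a)H_z(s')$. Then $H_z(z)=0$, and $H_z(s)=1+\min_a\bar H_z(s,a)$ for $s\ne z$.
- There are functions $q_*$ and $h$ with $h(s)=\max_aq_*(s,a)$ and $q_*(s,a)=\sum_{s',r}p(s',r\mid s,a)\big(r-r^*+h(s')\big)$.

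Every action satisfies $h(s)\ge-1+\sum_{s'}p(s'\mid s,a)h(s')$. Following a fastest policy to $z$ gives $h(s)\ge h(z)-D$. We may therefore normalize so that $0\le h\le D$ and $-1\le q_*\le D$.

Write $\Delta_t\doteq\bar R_t-r^*$ and $x_+\doteq\max(x,0)$. The *target* of an update is $R_{t+1}-\bar R_t+V_t(S_{t+1})$.

### B.1 Removing the Noise

Define one noise sequence for $h$ and one for each state $z$:
$$\xi^*_t\doteq R_{t+1}-r^*+h(S_{t+1})-q_*(S_t,A_t),\qquad \xi^z_t\doteq3\bar H_z(S_t,A_t)-3H_z(S_{t+1}).$$
Given the history through $A_t$, each has mean zero and lies in an interval of length $\sigma\doteq3D$.

As in Tsitsiklis (1994), we accumulate each sequence $\xi^i$ in a table $W^i$. It starts at $W^i_0=0$, and only its visited entry changes:
$$W^i_{t+1}(S_t,A_t)\doteq(1-\alpha_t)W^i_t(S_t,A_t)+\alpha_t\xi^i_t .$$

**Lemma B.1.** *If $\alpha_0\le1/16$, then with probability at least $1-\zeta$,*
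$$|W^i_t(s,a)|\le w\doteq3D\sqrt{\alpha_0\ln(4nNT/\zeta)}\quad\text{for all }i,s,a\text{ and all }t\le T.$$

*Proof.* Fix $i,s,a$ and omit them from the notation. Let $a_t$ equal $\alpha_t$ if the pair is visited at time $t$, and zero otherwise.

Suppose $W_t>w$, and let $j<t$ be the last time with $W_j\le w/2$. Then $W_{j+1}\le w/2+\alpha_0\sigma\le3w/4$. For $j<k<t$ we have $W_{k+1}-W_k\le a_k(\xi_k-w/2)$. Hence
$$\sum_{k=j+1}^{t-1}a_k(\xi_k-w/2)>w/4 .$$

Put $\lambda=4w/(\alpha_0\sigma^2)$. By Hoeffding's lemma, the conditional mean of $\exp(\lambda a_k\xi_k)$ is at most $\exp(\lambda^2a_k^2\sigma^2/8)\le\exp(\lambda a_kw/2)$. So for each fixed $j$, the exponential of $\lambda$ times the displayed sum is a supermartingale in $t$. By Ville's inequality, the sum ever exceeds $w/4$ with probability at most $\exp(-\lambda w/4)=\zeta/(4nNT)$.

Take a union bound over $T$ values of $j$, $N$ pairs, $n+1$ tables, and two signs. ∎

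Let $X_t\doteq Q_t-q_*-W^*_t$. Substituting in (1) gives
$$X_{t+1}(S_t,A_t)=(1-\alpha_t)X_t(S_t,A_t)+\alpha_t\big(V_t(S_{t+1})-h(S_{t+1})-\Delta_t\big).\tag{B.1}$$
Whenever $|W^*_t|\le w$,
$$\min_aX_t(s,a)-w\le V_t(s)-h(s)\le\max_aX_t(s,a)+w,\tag{B.2}$$
and consequently
$$\min X_{t+1}\ge\min X_t-\alpha_t(\Delta_t+w)_+ .\tag{B.3}$$

### B.2 Bounding the Floor

This subsection is deterministic. Its purpose is to prove the following statement.

**Theorem B.1.** *Suppose that $\alpha_0\le1/2$, that all the noise tables are bounded in absolute value by $w\le1$ through time $T$, and that $\bar R_t\le2$ for all $t<T$. Put*
$$G\doteq u\sum_{t<T}\alpha_t,\qquad \varepsilon_0\doteq8w+1200\,n^{5/2}Du(1+G).$$
*Then, for all $t\le T$,*
$$1+u\min Q_t\ge r^*-\varepsilon_0\qquad\text{and}\qquad u\max Q_t\le\varepsilon_0(1+2\sqrt n\,G).$$

Assume these hypotheses for the rest of the subsection. They imply $-2\le Q_t-X_t\le D+1$ entrywise.

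Define the floor $L_t\doteq\min_{i\le t}\min Q_i$. The target at time $t$ is at least $L_t-2$, so $L_{t+1}\ge L_t-1$.

**Lemma B.2.** *For every state $z$ and every $t\le T$, we have $\min_{i\le t}V_i(z)\le L_t+6D$. Moreover, after removing any one maximal entry from $Q_t(z,\cdot)$, all remaining entries are at most $L_t+6D$.*

*Proof.* Let $v=\min_{i\le t}V_i(z)\le0$. We show by induction on $i\le t$ that
$$Q_i(s,a)-W^z_i(s,a)\ge v-2-3\bar H_z(s,a)\quad\text{for all }s,a.\tag{B.4}$$
This holds at $i=0$. If it holds at $i$, then $V_i(s)\ge v-3H_z(s)$ for all $s$. For $s=z$ this is the definition of $v$. For $s\ne z$, apply (B.4) to an action with $\bar H_z(s,a)=H_z(s)-1$, and use $w\le1$.

The update moves the visited entry of $Q_i-W_i^z$ toward
$$R_{i+1}-\bar R_i+V_i(S_{i+1})-\xi^z_i\ \ge\ v-2-3\bar H_z(S_i,A_i),$$
which completes the induction. It follows that $L_t\ge v-3-3D\ge v-6D$.

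For the second claim, greedy behavior changes only a maximal entry at $z$. The second-largest entry at $z$, counted with multiplicity, therefore never increases. At time $t$ it is at most $V_i(z)$ for every $i\le t$. ∎

The next lemma is the mixing property, and it holds for any sequence of states. Measuring progress by gaps between sorted values is an idea from the analysis of distributed averaging (Nedić et al. 2009).

**Lemma B.3.** *Let $y_t$, for $t'\le t\le t''$, be nonnegative vectors indexed by states, with*
$$y_{t+1}(S_t)\le(1-\alpha_t)y_t(S_t)+\alpha_ty_t(S_{t+1}),\qquad y_{t+1}(s)\le y_t(s)\ \text{ for }s\ne S_t.\tag{B.5}$$
*Suppose each coordinate equals zero at some time in $[t',t'']$. Define*
$$\|y\|_t^2\doteq y(S_t)^2+\frac1{1-\alpha_t}\sum_{s\ne S_t}y(s)^2,\qquad\theta\doteq\frac1{12n^2}.$$
*Then $\|y_{t''}\|_{t''}\le(1-\theta)\|y_{t'}\|_{t'}$.*

*Proof.* Regard state $s$ as a vessel holding a volume $\mu(s)$ of liquid at temperature $y(s)$. At time $t$ the volume is $1$ at $S_t$ and $1/(1-\alpha_t)$ elsewhere. Pass from time $t$ to time $t+1$ by three operations, each performed continuously.

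1. If $S_{t+1}\ne S_t$, pour volume $\alpha_t/(1-\alpha_t)$ from $S_{t+1}$ into $S_t$, averaging temperatures by volume. Vessel $S_{t+1}$ is left with volume $1$. Vessel $S_t$ ends with volume $1/(1-\alpha_t)$ and temperature $(1-\alpha_t)y_t(S_t)+\alpha_ty_t(S_{t+1})$.
2. Lower the temperatures to $y_{t+1}$, as (B.5) permits.
3. Lower the volumes outside $S_{t+1}$ to $1/(1-\alpha_{t+1})$.

All volumes stay in $[1,2]$. For every nonnegative, nondecreasing, convex $\phi$, the quantity
$$\Phi[\phi]\doteq\sum_s\mu(s)\phi(y(s))$$
never increases. For the first operation this is Jensen's inequality, and for the other two it is immediate.

Let $Y=\max y_{t'}$. If $Y=0$ the claim is immediate. Otherwise the initial temperatures cut $[0,Y]$ into at most $n$ intervals. Take one of them, $(a,b)$, and a point $k\in(a,b)$. Put $\phi_k(x)=(x-k)_+$ and
$$\chi=\frac{b-k}{b-a}\,\phi_a+\frac{k-a}{b-a}\,\phi_b,\qquad g(k)=\frac{(b-k)(k-a)}{b-a}.$$
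Then $\chi\ge\phi_k$, with equality outside $(a,b)$, and $\chi(k)-\phi_k(k)=g(k)$. In particular, $\Phi[\chi]=\Phi[\phi_k]$ at the start.

The initially hottest vessel reaches temperature zero, so at some moment its temperature is $k$. At that moment,
$$\Phi[\phi_k]\le\Phi[\chi]-g(k)\le\Phi_{\rm start}[\phi_k]-g(k).$$
The bound persists to the end.

Now integrate over $k$, using $x^2=2\int_0^Y\phi_k(x)\,dk$ for $x\in[0,Y]$. The squared norm falls by at least
$$\sum_{(a,b)}\frac{(b-a)^2}{3}\ \ge\ \frac{Y^2}{3n}\ \ge\ \frac{\|y_{t'}\|_{t'}^2}{6n^2}.$$
Taking square roots proves the lemma. ∎

*Proof of Theorem B.1.* Let $\ell\doteq(r^*-1)/u\le0$, so that $\Delta_t=u(f(Q_t)-\ell)$. Let $F\doteq(\ell-L_T)_+$. Then $\Delta_t\ge-uF$ for all $t\le T$. We must bound $F$.

**Rounds.** Put $t_0=0$, and let $t_{j+1}$ be the first time $t\le T$ with $L_t<L_{t_j}-6D$. Round $j$ is the interval $[t_j,t_{j+1}]$, and we call it *complete*. If there is no such time, round $j$ ends at $T$ and is the last. The floor falls by at most $7D$ in any round.

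Every complete round contains a time with $\Delta_t>-w$. Otherwise (B.3) shows that $\min X_t$ does not decrease during the round. All entries of $Q_t$ would then remain at least $L_{t_j}-D-3\ge L_{t_j}-4D$, and the round could not be completed.

**Heights.** During round $j$, define
$$k_j\doteq L_{t_j}+8D,\qquad\iota_t\doteq(w+uF)\sum_{i=t_j}^{t-1}\alpha_i,\qquad y_t(s)\doteq\Big(\max_aX_t(s,a)-k_j-\iota_t\Big)_+ .$$

These vectors satisfy (B.5). By Lemma B.2 and greediness, each unplayed action at $S_t$ has $X_t\le L_t+6D+2\le k_j$, so it contributes nothing to $y_{t+1}(S_t)$. For the played action, (B.1), (B.2), and $\Delta_t\ge-uF$ give
$$X_{t+1}(S_t,A_t)-k_j-\iota_{t+1}\le(1-\alpha_t)y_t(S_t)+\alpha_ty_t(S_{t+1}).$$
At the other states, $X$ is unchanged and $\iota$ does not decrease.

In a complete round, Lemma B.2 gives each state $s$ a time $t\le t_{j+1}$ with $V_t(s)<L_{t_j}$. This time must be later than $t_j$, and at this time $y_t(s)=0$. Thus Lemma B.3 applies to every complete round.

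Let $E_j$ be the norm of the heights at the start of round $j$, and let $I_j$ be the final value of $\iota$ in that round. Then $E_0=0$, and
$$I\doteq\sum_jI_j=(w/u+F)\,G .$$
Passing to the next round's definition raises each height by at most $7D+I_j$. The all-ones vector has norm at most $\sqrt{2n}$, so
$$E_{j+1}\le(1-\theta)E_j+\sqrt{2n}\,(7D+I_j).$$

Define
$$b_j\doteq I_j+\sqrt{2n}\sum_{i<j}(1-\theta)^{j-1-i}I_i,\qquad\Gamma\doteq19n^{5/2}\ge\frac{\sqrt{2n}}{\theta}+2 .$$
Unrolling the recursion gives $E_j+I_j\le7D(\Gamma-2)+b_j$. We also have
$$b_j\le\sqrt{2n}\,I,\qquad\sum_jb_j\le\Gamma I .\tag{B.6}$$

By (B.5), the largest height does not increase within a round, so it is at most $E_j$. Hence, throughout round $j$,
$$\max Q_t\le k_j+I_j+E_j+D+1\le L_{t_j}+7\Gamma D+b_j.\tag{B.7}$$

**Counting deep rounds.** Suppose that $F\ge8w/u$ and $F\ge56\Gamma D$. Then $I\le\frac98FG$.

Call a complete round *deep* if $L_{t_j}\le\ell-F/2$. It contains a time with $\Delta_t>-w$. At that time, (B.7) gives
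$$-\frac F8\le-\frac wu<f(Q_t)-\ell\le-\frac F2+\frac F8+b_j .$$
Thus $b_j\ge F/4$ in every deep round. By (B.6), there are at most $\frac92\Gamma G$ deep rounds.

The floor descends from $\ell-F/2$ to $\ell-F$ during the deep rounds, the round that first reaches $\ell-F/2$, and the last round. Therefore
$$F/2\le7D\left(\tfrac92\Gamma G+2\right).$$

Whether or not the two suppositions hold, we conclude that
$$uF\le8w+63u\Gamma D(1+G)\le\varepsilon_0 .$$
This is the first claim. For the second, (B.6), (B.7), and $L_{t_j}\le0$ give
$$u\max Q_t\le7u\Gamma D+\sqrt{2n}\,(w+\varepsilon_0)G\le\varepsilon_0(1+2\sqrt n\,G).\qquad∎$$

### B.3 Proof of Theorem 1

We first relate temporal-difference errors to rewards.

**Lemma B.4.** *If $-1\le\bar R_t\le2$ for all $t<T$, then*
$$\sum_{t<T}\delta_t=\sum_{t<T}(R_{t+1}-\bar R_t)+U_T,\qquad\text{where }U_T\le4\sum_{t<T}\alpha_t .$$

*Proof.* By greediness and $V_0=0$,
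$$U_T=\sum_{t<T}\big[V_t(S_{t+1})-V_t(S_t)\big]=V_T(S_T)-\sum_{t<T}\big[V_{t+1}(S_{t+1})-V_t(S_{t+1})\big].$$
A term of the last sum vanishes unless $S_{t+1}=S_t$. In that case its absolute value is at most $\alpha_t|R_{t+1}-\bar R_t|\le2\alpha_t$. Also, each update raises $\max Q_t$ by at most $2\alpha_t$, so $V_T(S_T)\le2\sum_{t<T}\alpha_t$. ∎

Now take $f$ to be the mean and $u=\eta N$. Constants in $O(\cdot)$ are absolute and do not depend on $\kappa$, which we choose sufficiently small. The parameters satisfy
$$\eta\le1,\qquad\alpha_0\le\frac1{\eta\tau}\le\frac{\kappa\varepsilon^2}{D^2\Lambda}\le\frac{\varepsilon}{16}.\tag{B.8}$$

We derive each bound below at times up to and including the first time that $\bar R_t$ leaves $[-1,2]$. The bounds place $\bar R_t$ inside this interval, so there is no such time.

**An identity.** Equation (3) says that $(t+\tau+1)\bar R_{t+1}=(t+\tau)\bar R_t+\bar R_t+\delta_t$. Summing and using Lemma B.4 gives
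$$(t+\tau)\bar R_t=\tau+\sum_{i=1}^tR_i+U_t.\tag{B.9}$$
In particular, $\bar R_t\le1+4\alpha_0\le2$.

**The upper bound.** We have $R_{i+1}-r^*\le\xi^*_i+h(S_i)-h(S_{i+1})$, and each $\xi_i^*$ lies conditionally in an interval of length at most $2D$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\zeta/4$,
$$\sum_{i<t}\xi^*_i\le2D\sqrt{t\ln(4t/\zeta)}\quad\text{for all }t\ge1 .$$
On this event, (B.9) gives
$$\Delta_t\le\frac\tau t+3D\sqrt{\frac{\ln(4t/\zeta)}t}+\frac4t\sum_{i<t}\alpha_i.\tag{B.10}$$
For $t\ge4\tau/\varepsilon$, the first and third terms are each at most $\varepsilon/4$. The second decreases in $t$, and by (B.8) it is $O(\varepsilon\sqrt{\kappa\ln(1/\kappa)})$. This gives claim 3.

**The lower bound on an initial interval.** Let $T_1\doteq\lceil N^2\tau/(\kappa\varepsilon)^2\rceil$. Apply Lemma B.1 with horizon $T_1$ and failure probability $\zeta/2$. Because $\ln(nNT_1/\zeta)=O(\Lambda\ln(1/\kappa))$,
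$$w=O\big(\varepsilon\sqrt{\kappa\ln(1/\kappa)}\big),\qquad G\le N\ln(1+T_1/\tau)=O\big(N\Lambda\ln(1/\kappa)\big).$$
Thus $\varepsilon_0\le\varepsilon/4$ for small $\kappa$. Theorem B.1 yields
$$1+u\min Q_t\ge r^*-\varepsilon/4\quad\text{for }t\le T_1.\tag{B.11}$$

**The lower bound afterwards.** For $j\ge1$, let $T_j\doteq2^{j-1}T_1$, and call $[T_j,T_{j+1}]$ epoch $j$. Restart $W^*$ from zero at time $T_j$. Apply Lemma B.1 to this epoch with failure probability $2^{-j-2}\zeta$, and call the resulting bound $w_j$. These failure probabilities sum to $\zeta/4$.

In epoch $j$, the logarithms in $w_j$ and in (B.10) are $O(j\Lambda\ln(1/\kappa))$. Furthermore,
$$\alpha_{T_j}\le\frac1{\eta T_j},\qquad\frac{D^2\Lambda}\eta\le\kappa\tau,\qquad4\sum_{i<t}\alpha_i\le\frac4\eta\ln\Big(1+\frac t\tau\Big)\le\sqrt{t\tau}.$$
Hence $w_j$, and every $(\Delta_t)_+$ in the epoch, are at most some
$$\gamma_j=O\Big(\sqrt{j\tau/T_j}\Big)=O\big(\sqrt j\,2^{-j/2}\kappa\varepsilon/N\big).$$

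The step sizes in an epoch sum to at most $1/\eta$. By (B.3), $\min(Q_t-q_*)$ therefore falls by at most $\gamma_j+2\gamma_j/\eta$ during epoch $j$. After multiplication by $u=\eta N$, the total over all epochs is at most
$$3N\sum_j\gamma_j=O(\kappa\varepsilon)\le\varepsilon/8 .$$
Converting between $\min(Q_t-q_*)$ and $\min Q_t$ costs a further $u(D+1)\le\varepsilon/8$. Together with (B.11), this gives
$$\bar R_t\ge1+u\min Q_t\ge r^*-\varepsilon/2\quad\text{for all }t,$$
which is claim 2.

**Regret.** By (B.9), claim 2, and Lemma B.4,
$$\mathrm{Reg}(T)=(T+\tau)(r^*-\bar R_T)+\tau(1-r^*)+U_T\le\frac\varepsilon2(T+\tau)+\tau+4\alpha_0T\le\varepsilon T+2\tau .$$
The failure probabilities sum to at most $\zeta$. ∎

For the remark after Theorem 1, take $\eta=T^{-1/4}$ and $\tau=\lceil T^{3/4}\rceil$. Then $\alpha_0\le T^{-1/2}$, and at horizon $T$ we have $\varepsilon_0=\tilde O(n^{5/2}N^2D\,T^{-1/4})$. If $\varepsilon_0>1$, the claimed bound is trivial. Otherwise Theorem B.1 and (B.9) give $\mathrm{Reg}(T)\le\varepsilon_0(T+\tau)+\tau+4\alpha_0T$, as above.

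### B.4 Proof of Theorem 2

Here $G=8N/\varepsilon$, and the constant step size is $\alpha=8n^3N^3D/(\kappa\varepsilon^3T)$. Choose $\kappa$ small enough that the second term of $\varepsilon_0$ is at most $\varepsilon/(34\sqrt nN)$. Then choose $C$ large enough that $8w$ obeys the same bound and $\alpha\le\varepsilon/16$. It follows that
$$\varepsilon_0\le\frac{\varepsilon}{17\sqrt nN},\qquad\varepsilon_0(1+2\sqrt n\,G)\le1 .$$

Work on the event of Lemma B.1. If $\bar R_i\le2$ for all $i<t$, then Theorem B.1 with horizon $t$ gives $r^*-\varepsilon_0\le\bar R_t\le2$. By induction, this holds for all $t\le T$.

Since $u\min Q_T\ge-2$,
$$\sum_{t<T}\delta_t=\frac1\alpha\sum_{s,a}Q_T(s,a)\ge-\frac{2N}{u\alpha}=-\frac{\varepsilon T}4 .$$
Lemma B.4 now gives
$$\mathrm{Reg}(T)=\sum_{t<T}(r^*-\bar R_t)-\sum_{t<T}\delta_t+U_T\le\varepsilon_0T+\frac{\varepsilon T}4+4\alpha T\le\varepsilon T.\qquad∎$$

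### B.5 Proof of Theorem 3

The states are *home*, lock states $1,\dots,m$, and *prize*.

- Home has one action, which is the reference. It pays $c/2$ and moves to state 1 with probability $1/(4m)$. Otherwise it stays.
- Each lock state has two actions. *Back* pays $c$ and leads home. *Forward* pays $0$ and leads to the next lock state, or from state $m$ to the prize.
- The prize has one action. It pays $1$ and leads home with probability $1/(4m)$. Otherwise it stays.

The diameter is at most $9m$. Always going forward earns $(2c+4)/9$ per step and spends a fraction $4/9$ of the time at home. Turning back at state $j$ earns $c(2m+1)/(4m+j)\le3c/5$, which is smaller. So $r^*=(2c+4)/9\ge c/2+1/6$.

Add $c$ to the whole table, so that $Q_0\equiv c$ and $\bar R_t=Q_t(\text{home})$. This changes neither the updates nor the behavior. Until the prize is first reached,
$$Q_t(\text{home})\in[c/2,c],\qquad Q_t(j,\text{back})=c,\qquad Q_t(j,\text{forward})\le c,\qquad Q_t(\text{prize})=c .$$
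To see this by induction, examine the targets:

- For *back*, the target is $c-Q_t(\text{home})+Q_t(\text{home})=c$.
- For *forward*, it is $c-Q_t(\text{home})\le c$.
- At home, it is either $c/2$ or $3c/2-Q_t(\text{home})$. Both lie in $[c/2,c]$.

Thus *back* is always greedy, and *forward* is chosen with conditional probability at most $1/2$. Reaching the prize takes $m$ consecutive forward choices. It therefore happens by time $T$ with probability at most $T2^{-m}\le1/32$.

If it does not happen, the total reward is at most $cT/2$ plus half the number of departures from home. That number has mean at most $T/(4m)$. Hence
$$\mathbb E[\mathrm{Reg}(T)]\ge T\Big(\frac16-\frac1{8m}-\frac1{32}\Big)\ge\frac T{10}.\qquad∎$$

### B.6 Proof of Theorem 4

Put $B\doteq1+2\ln(3c)/u$ and $Z\doteq2c/u+3cB$. Choose an integer $m=O(B)$ such that $ZB^m/m!\le1/8$.

The states $0,\dots,4m-1$ form a directed cycle. Moving on from state $j$ pays $0$ if $j<m$, and pays $1$ otherwise. State 0 also has a self-loop *stay*, which pays $1/2$ and is the reference. Thus $r^*=3/4$.

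Add $c/u$ to the whole table, so that $\bar R=uQ(0,\text{stay})$. Only *stay* changes $\bar R$. When chosen greedily, it replaces $\bar R$ by $(1-u\beta)\bar R+u\beta/2$, where $\beta\le1/2$ is the step size. So $\bar R$ remains in $[1/2,c]$, and its new value is at least $\bar R/2+1/4$.

During the $k$th lap of the cycle, $\bar R$ has a constant value $x_k$, and each moving action is updated once with step size $\beta_k$. Let $v_k(j)$ be the value of moving on from $j$ after $k$ laps. Define
$$B_k\doteq\sum_{l\le k}\beta_l,\qquad b_k\doteq\frac cu-\sum_{l\le k}\beta_lx_l,\qquad z_k(j)\doteq v_k(j)-b_k .$$

A lap increases the largest absolute entry of the table by at most $2c\beta_k$, and *stay* does not increase it. Hence $|z_k(j)|\le Z$ as long as $B_k\le B$.

For $j<m$, we have $z_0(j)=0$ and
$$z_k(j)=(1-\beta_k)z_{k-1}(j)+\beta_kz_{k-1}(j+1).$$
Thus $|z_k(j)|\le\sum_{l\le k}\beta_l|z_{l-1}(j+1)|$. Induction downward from $j=m$ gives $|z_k(j)|\le ZB_k^{m-j}/(m-j)!$ while $B_k\le B$. In particular,
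$$|v_k(0)-b_k|\le1/8\quad\text{whenever }B_k\le B.\tag{B.12}$$

Now suppose that $B_{k-1}\le B$ and that lap $k$ takes place. Greediness requires $uv_{k-1}(0)\ge x_k\ge1/2$. By (B.12), $ub_{k-1}\ge3/8$.

We claim that $x_l\ge ub_{l-1}/2$ for every $l\le k$. If *stay* has not been used before lap $l$, then $x_l=c\ge ub_{l-1}$. Otherwise its latest use came after some number $i\le l-1$ of laps. Just before that use,
$$\bar R\ge uv_i(0)\ge ub_{l-1}-1/8 .$$
Therefore $x_l\ge(ub_{l-1}-1/8)/2+1/4\ge ub_{l-1}/2$, as claimed.

It follows that $b_l\le(1-u\beta_l/2)b_{l-1}$, and hence
$$3/8\le ub_{k-1}\le c\exp(-uB_{k-1}/2).$$
Thus $B_{k-1}\le2\ln(3c)/u$, and so $B_k\le B$.

By induction, $B_k\le B$ for every lap that takes place. Since $\sum_k\beta_k=\infty$, there are only finitely many laps. After the last one, the agent chooses *stay* forever and earns $1/2$ per step. ∎
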